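# Geometric control does not imply uniform stabilization for the defocusing Schrödinger equation on some tori of dimension 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the defocusing cubic Schrödinger equation with localized damping on a flat rectangular torus of dimension 3 whose periods satisfy a Diophantine condition. We exhibit damping regions which satisfy the geometric control condition, but for which the exponential decay is not uniform in the size of the data. The constant in the decay estimate even grows faster than any power of this size. The proof has two parts. We construct approximate solutions which keep toroidal cavities empty. We then show that, on these tori, every sufficiently accurate approximate solution vanishing on the damping region stays close to an exact solution, without any stability assumption. In the opposite direction, for the feedback of Dehman, Gérard and Lebeau on rectangular tori, $S^3$ and $S^2\times S^1$, we prove uniform decay of the energy under a convexity assumption.

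**Key words.** Stabilization, nonlinear Schrödinger equation, geometric control condition, nonlinear quasimodes, shadowing

**AMS subject classifications.** 93D15, 35Q55, 35B40, 35C20

## Introduction

Let $M$ be a compact Riemannian manifold of dimension 3, let $a\in C^\infty(M,\mathbb R)$, and put $\omega=\{a\ne0\}$. This article concerns large solutions of the damped equation
$$i\partial_tu+\Delta u-a(1-\Delta)^{-1}a\,\partial_tu=(1+|u|^2)u,\qquad u(0)=u_0,\tag{0.1}$$
and of its local variant
$$i\partial_tu+\Delta u+ia^2u=|u|^2u,\qquad u(0)=u_0.\tag{0.2}$$
Along solutions of (0.1), the energy
$$E(u)=\frac12\int_M\big(|\nabla u|^2+|u|^2\big)+\frac14\int_M|u|^4$$
has derivative $-\|(1-\Delta)^{-1/2}a\partial_tu\|_{L^2}^2$. The usual hypothesis on $\omega$ is the following.

**Assumption 1** (geometric control). There is $T_0$ such that every geodesic segment of length $T_0$ meets $\omega$.

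Suppose that $M$ is a rectangular torus, $S^3$ or $S^2\times S^1$. Under Assumption 1, there is $\gamma>0$ such that the solutions of (0.1) satisfy
$$\|u(t)\|_{H^1}\le C(R_0)e^{-\gamma t}\|u_0\|_{H^1}\qquad\text{when }\|u_0\|_{H^1}\le R_0.\tag{0.3}$$
C. Laurent [La] proved this under an additional unique continuation hypothesis, extending the work of B. Dehman, P. Gérard and G. Lebeau [DGL] on surfaces. C. Loyola [Lo, Theorem 1.6] removed that hypothesis.

The proofs are by contradiction, and [La] leaves open whether $C$ depends on $R_0$. In terms of the energy, the question is whether
$$E(u(t))\le Ce^{-\gamma t}E(u_0)\qquad\text{for all }u_0\in H^1.\tag{0.4}$$
K. Le Balc'h and J. Martin [LM] proved (0.4) for (0.2) on the standard torus, when the damping acts near all the faces of the fundamental cube. They point out that their method does not apply to (0.1), and they ask how far their geometric hypothesis can be weakened.

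We show that Assumption 1 is not sufficient. Our examples satisfy two further conditions.

**Assumption 2** (Diophantine torus). $M=\mathbb R^3/(\theta_1\mathbb Z\times\theta_2\mathbb Z\times\theta_3\mathbb Z)$, and there are $c>0$, $\nu\ge1$ such that $\operatorname{dist}(n\theta_2^2/\theta_1^2,\mathbb Z)\ge cn^{-\nu}$ for all integers $n\ge1$.

This holds for almost every choice of periods, and for instance for $(1,2^{1/4},1)$. Below, $L_0$ is the absolute constant of Proposition 2.1.

**Assumption 3** (scattered damping). $\omega$ is contained in a finite union of balls $B(x_i,\rho)$ such that the balls $B(x_i,L_0\rho)$ are embedded and pairwise disjoint.

**Theorem 0.1.** *Let $M$ satisfy Assumption 2.*

*(i) Let $\omega$ satisfy Assumption 3 and let $A\ge1$. For every large enough $R_0$, there is $u_0\in C^\infty(M)$ with $R_0^{1/4}\le\|u_0\|_{H^1}\le R_0$ such that the solution of (0.1) satisfies*
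$$|E(u(t))-E(u_0)|+\big|\|u(t)\|_{H^1}-\|u_0\|_{H^1}\big|\le R_0^{-A},\qquad 0\le t\le A\log R_0.$$
*The same statement holds for (0.2).*

*(ii) For every $T_0>0$, there is $a$ such that $\omega$ satisfies both Assumption 3 and Assumption 1 with this $T_0$.*

**Corollary 0.1.** *On a torus satisfying Assumption 2, there are dampings satisfying Assumption 1 for which (0.4) fails, and still fails if $Ce^{-\gamma t}$ is replaced by any function of $t$ tending to $0$. For these dampings and any $\gamma>0$, the best constant in (0.3) satisfies $C(R_0)/R_0^n\to\infty$ for every $n$.*

Indeed, Theorem 0.1 gives $C(R_0)\ge R_0^{\gamma A}/2$ for every $A$ and large $R_0$. We do not claim that these regions satisfy the unique continuation hypothesis of [La]. By [Lo], it is not needed for (0.3).

The classical obstruction to stabilization is a Gaussian beam on an undamped geodesic [Ra]. Here no such geodesic exists, and the trapping is produced by the nonlinearity. Our solutions consist of a background of constant density, in which each ball $B(x_i,\rho)$ lies inside an empty toroidal cavity. A thin beam of higher frequency winds around the wall of the cavity. The background bends the beam, and the centrifugal force of the beam balances the pressure of the background. A giant vortex (see [CPRY]) also has an empty core, but it induces a long-range flow. Our cavities induce none, so any number of them can be placed side by side.

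This construction only gives approximate solutions. If their amplitude is $N$, Gronwall's lemma loses a factor $e^{CN^2t}$, which is useless on the time scale of the damping. The usual justifications of nonlinear quasimodes and WKB expansions, as in [ACMT, CDS], rely on a stability estimate. The next theorem needs none.

**Theorem 0.2.** *Let $M$ satisfy Assumption 2 and let $a\in C^\infty(M,\mathbb R)$, possibly $a=0$. There are $m$ and $R_*$ with the following property. Let $R\ge R_*$ and $1\le T\le\log R$. Let $w\in C^\infty([0,T]\times M)$ vanish on $[0,T]\times\omega$ and satisfy*
$$\|w\|_{C^m}\le R,\qquad\|i\partial_tw+\Delta w-|w|^2w\|_{L^\infty([0,T],H^2)}\le R^{-m}.$$
*Then (0.2) has a solution $u\in C([0,T],H^2)$, with smooth initial datum, such that $\|u-w\|_{L^\infty([0,T],H^1)}\le R^{-1}$. The same holds for (0.1), with $e^{it}u-w$ in place of $u-w$.*

To prove it, we add to $w(0)$ many small waves of very high frequency. Their cubic interactions act as a control on the low frequencies, where any instability is located. Generating controls by nonlinear interactions is an idea from the Agrachev–Sarychev method, see [Sa]. High-frequency packets are used to steer a background by J. Niu and S. Xiang [NX]. In those works there is an external force, whereas here the whole control must be stored in the initial datum. Assumption 2 is used only at this point, to produce arbitrary time frequencies. We do not know whether Theorem 0.1 holds on the standard torus.

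Finally, we show that the answer is positive under a convexity hypothesis.

**Theorem 0.3.** *Let $M$ be a rectangular torus, $S^3$ or $S^2\times S^1$. Assume that some $\psi\in C^\infty(M,\mathbb R)$ has positive definite Hessian on $M\setminus\omega$. Then (0.4) holds for (0.1).*

This covers the three examples of [La]. One takes $\psi=|x|^2$, $\psi=-|x_4|$ and $\psi=-|x_3|+y^2$ respectively, modified inside $\omega$. In those examples $C(R_0)$ therefore grows at most linearly. The proof is a short multiplier argument in the spirit of [Zu] and [LM].

Section 1 proves Theorem 0.2, and Section 2 constructs the cavities. Sections 3 and 4 prove Theorems 0.1 and 0.3. Two technical lemmas are proved in the Appendix. Notation introduced in a section is local to that section and to the corresponding appendix.

## 1. From approximate to exact solutions

### 1.1. Reduction

Put $J=1+ia(1-\Delta)^{-1}a$. This is an invertible pseudodifferential operator of order $0$ (see [La, Section 2.1]). After replacing $u$ by $e^{it}u$, equation (0.1) becomes
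$$i\partial_tu+\Delta u=Du+(1+S)(|u|^2u),\tag{1.1}$$
with $S=J^{-1}-1=-iJ^{-1}a(1-\Delta)^{-1}a$ and $D=S(1-\Delta)$. Equation (0.2) has the same form, with $S=0$ and $D=-ia^2$. In both cases:

- $D=-ia^2+D_1$, where $D_1$ has order $-1$;
- $1+S$ and its inverse are pseudodifferential of order $0$;
- $S$ and $D$ annihilate the functions which vanish on $\omega$.

We use the parameters
$$\Lambda=R^3,\qquad\Omega=R^{b_1},\qquad K=R^{b_2},\qquad K'=K^{1.01},\qquad\eta=K^{-7/4}.$$
The numbers $b_1,b_2,m,R_*$ are chosen large, in this order. The letter $C_0$ denotes constants depending only on $M$ and $a$. *In this section, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le R^CY$, with $C$ depending only on $M,a,b_1$.* Thus any positive power of $K$ beats the implicit constants.

Let $\Gamma$ be the dual lattice, $\langle\cdot\rangle$ the mean over $M$, and $\Pi_\lambda$ the projector on the frequencies $|\xi|\le\lambda$. Put $\Pi_-=\Pi_\Lambda$ and $\Pi_+=1-\Pi_\Lambda$.

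We look for $u=e^{-i\theta(t)}(w+v)$, with $\theta'=2\langle|v|^2\rangle$ and $\theta(0)=0$. Since $w=0$ on $\omega$, equation (1.1) becomes
$$i\partial_tv+\Delta v=Lv+\mathcal Q(v)+\mathcal C(v)+\mathcal E(v),\tag{1.2}$$
where, with $\tilde w=\Pi_Rw$ and $V=2|\tilde w|^2-i\Pi_R(a^2)$,
$$Lv=Vv+D_1v+\tilde w^2\bar v,$$
$$\mathcal Q(v)=2\tilde w\big(|v|^2-\langle|v|^2\rangle\big)+\overline{\tilde w}\,v^2,\qquad\mathcal C(v)=(1+S)(|v|^2v)-2\langle|v|^2\rangle v.$$
The term $\mathcal E$ collects the residual of $w$ and the truncation errors. It is polynomial in $(v,\bar v)$. For $m$ large, $\|\mathcal E(v)\|_{H^2}\le K^{-20}$ whenever $\|v\|_{H^2}\le K^3$.

### 1.2. Stability of the high frequencies

Put $\mathcal L=i\partial_t+\Delta-\Pi_+L$.

**Lemma 1.1.** *Let $s\in\{-4,0,2\}$. If $v=\Pi_+v$ and $\mathcal Lv=F$, then*
$$\|v\|_{L^\infty H^s}\le R^{C_0}\big(\|v(0)\|_{H^s}+\|F\|_{L^\infty H^s}\big).$$

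*Proof.* Set $r=\Pi_+(-2\Delta)^{-1}(\tilde w^2\bar v)$, so that $\|r\|_{H^s}\le C_0R^2\Lambda^{-2}\|v\|_{H^s}$. Using the equation for $\bar v$, we find
$$(i\partial_t+\Delta)r=-\Pi_+(\tilde w^2\bar v)+\Pi_+(-2\Delta)^{-1}\Big([\tilde w^2,\Delta]\bar v+i\partial_t(\tilde w^2)\bar v-\tilde w^2\,\overline{(\Pi_+Lv+F)}\Big).$$
Since $\Lambda=R^3$, the function $y=v+r$ satisfies
$$\|(i\partial_t+\Delta-\Pi_+V)y\|_{H^s}\le C_0\big(\|y\|_{H^s}+\|F\|_{H^s}\big).$$
Now $|\operatorname{Im}V|\le C_0$, and
$$\|[(1-\Delta)^{s/2},V]y\|_{L^2}\le C_0R^2\|y\|_{H^{s-1}}\le C_0\|y\|_{H^s}.$$
The energy estimate and $e^{C_0T}\le R^{C_0}$ give the result. ∎

### 1.3. Choice of the waves

We call $\xi\in\Gamma$ *generic* if $|\xi|\lesssim K'$ and $|\xi\cdot\zeta|\gtrsim K$ for all $\zeta\in\Gamma$ with $0<|\zeta|\le\Lambda^2$. Then $|\xi|\gtrsim K$, and $\xi+O(1)$ is also generic.

Let $\mu=(q,n)$ range over $q\in\Gamma$, $|q|\le2\Lambda$, and $n\in\mathbb Z$, $|n|\le\Omega$. There are $O(1)$ such indices. Put $\tau_n=2\pi n/T$, and let $c_0\in(0,1/4)$ be the constant of Lemma A.1.

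**Lemma 1.2.** *There are vectors $k_j\in\Gamma$, indexed by $j=(\mu,i)$ with $1\le i\le6$, such that:*

*(a) $k_{\mu,1}-k_{\mu,2}+k_{\mu,3}=q$ and $|k_{\mu,1}|^2-|k_{\mu,2}|^2+|k_{\mu,3}|^2=\tau_n+O(K^{-c_0})$;*

*(b) $k_{\mu,4}=-3k_{\mu,1}$, $k_{\mu,5}=-5k_{\mu,2}$ and $k_{\mu,6}=-7k_{\mu,3}$;*

*(c) every signed sum of one, two or three of the $k_j$, repetitions allowed, is generic, except $k_j-k_j$ and $\pm(k_{\mu,1}-k_{\mu,2}+k_{\mu,3})$.*

*Proof.* Choose independent, uniformly distributed orthonormal pairs $(P_\mu,P'_\mu)$. Each $P_\mu\cdot\zeta$ is uniform on $[-|\zeta|,|\zeta|]$, and so is each $P'_\mu\cdot\zeta$. By a union bound, we can arrange that
$$\Big|\sum n_\mu P_\mu\cdot\zeta\Big|\gtrsim1,\qquad\Big|\sum n_\mu P'_\mu\cdot\zeta\Big|\gtrsim1\tag{1.3}$$
for all $\zeta\in\Gamma$ with $0<|\zeta|\le\Lambda^2$ and all integer families with $0<\sum|n_\mu|\le21$. In particular, the coordinates of $P_\mu$ are $\gtrsim1$ in modulus.

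Lemma A.1 gives $p_\mu,p'_\mu\in\Gamma$ such that
$$p_\mu/K-P_\mu,\qquad p'_\mu/K'-P'_\mu,\qquad2p_\mu\cdot p'_\mu-|q|^2+\tau_n$$
are all $O(K^{-c_0})$. Set
$$k_{\mu,1}=p_\mu+q,\qquad k_{\mu,2}=p_\mu+p'_\mu+q,\qquad k_{\mu,3}=p'_\mu+q,$$
and define the other vectors by (b). Then (a) holds.

A sum as in (c) has the form $\sum(n_\mu p_\mu+n'_\mu p'_\mu)+O(1)$. By (1.3) and $K'=K^{1.01}$, it is generic unless all the $n_\mu$ and $n'_\mu$ vanish. In that case all its terms have the same $\mu$. In the basis $(p_\mu,p'_\mu)$, the available vectors are
$$\pm(1,0),\quad\pm(3,0),\quad\pm(1,1),\quad\pm(5,5),\quad\pm(0,1),\quad\pm(0,7).$$
The only vanishing sums of at most three of these are the stated ones. ∎

Write $\varphi_\xi=\xi\cdot x-|\xi|^2t$ and $\varphi_j=\varphi_{k_j}$. Put
$$\beta(t)=\exp\Big(-i\int_0^t\langle V\rangle\Big),\qquad B=2|\beta|^2\beta.$$
Then $|B|+|B|^{-1}+|B'|\le R^{C_0}$.

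The unknown of our fixed point is the low-frequency forcing to be cancelled. It ranges over
$$\mathfrak B=\{G\in C([0,T],\Pi_-L^2):\ \|G\|_{L^\infty L^2}\le\eta^3\}.$$
Let $\Sigma$ be the partial Fourier sum on $[0,T]$ over the modes $|n|\le\Omega$. For $G\in\mathfrak B$, define
$$G^\sharp=B\,\Sigma(G/B),\qquad v_-(t)=-i\int_0^t(G-G^\sharp).$$
We have $iv_-(t)=\int_0^T(1-\Sigma)(\mathbf 1_{[0,t]}B)\,G/B$. The function $\mathbf 1_{[0,t]}B$ has variation at most $R^{C_0}$, so
$$\|v_-\|_{L^\infty L^2}\le R^{C_0}\Omega^{-1/2}\eta^3.\tag{1.4}$$

Next expand
$$h:=-\Pi_{2\Lambda}(1+S)^{-1}G^\sharp=B\sum_\mu h_\mu e^{i(q\cdot x-\tau_nt)},\qquad h_\mu=O(\eta^3).$$
The operator $(1-\Pi_{2\Lambda})(1+S)^{-1}\Pi_\Lambda$ is smaller than any power of $R^{-1}$. Hence, in $L^2$,
$$(1+S)h=-G^\sharp+O(\eta^3/K).\tag{1.5}$$
We choose the amplitudes
$$(c_{\mu,1},\dots,c_{\mu,6})=\big(\eta,\ \eta,\ \eta^{-2}h_\mu,\ \sqrt3\,\eta,\ \sqrt5\,\eta,\ \sqrt7\,\eta^{-2}h_\mu\big),$$
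which are all $O(\eta)$. Let $g_j=O(1/K)$ be the solution with mean zero of $2ik_j\cdot\nabla g_j=V-\langle V\rangle$. The purpose of the waves with $i=4,5,6$ is the cancellation
$$\sum_j|c_j|^2g_j=0,\tag{1.6}$$
which follows from (b). Finally, set
$$z=\beta\sum_jc_je^{i\varphi_j},\qquad Z_0=\beta\sum_jc_j(1+g_j)e^{i\varphi_j}.$$

### 1.4. Evolution of the waves

Given $G\in\mathfrak B$, we solve the high-frequency part of (1.2):
$$\mathcal Lv_+=\Pi_+\big(Lv_-+\mathcal Q(v)+\mathcal C(v)+\mathcal E(v)\big),\qquad v=v_-+v_+,\qquad v_+(0)=Z_0(0).\tag{1.7}$$
We work with the norm $\|v\|_X=\|v\|_{L^2}+K'^{-2}\|v\|_{H^2}$. It satisfies
$$\|v\|_{L^\infty}\le C_0K'^{3/2}\|v\|_X,\qquad\|v\tilde v\|_X\le C_0K'^{3/2}\|v\|_X\|\tilde v\|_X.\tag{1.8}$$
The operator $L$, and multiplication by $e^{i\xi\cdot x}$ with $|\xi|\lesssim K'$, have norm $O(1)$ on $X$. Lemma 1.1 also holds in $X$.

**Proposition 1.1.** *The solution of (1.7) exists on $[0,T]$, and*
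$$v=z+v_1+O_X(\eta K^{-2}),\qquad v_1=\sum_j\big(\beta c_jg_j+d_j(t)\big)e^{i\varphi_j}+\sum_{\xi\in\Xi}d_\xi(t)e^{i\varphi_\xi}.$$
*Here $d_j=O(\eta/K)$ and $d_\xi=O(\eta^2)$. The set $\Xi$ has $O(1)$ elements, and $\xi$, $\xi\pm k_j$ are generic for all $\xi\in\Xi$ and all $j$.*

*Proof.* Call a source *removable* if it equals $\mathcal Ly+F$ with $y=\Pi_+y$ and $y,F=O(\eta K^{-2})$ in $L^\infty X$. A mode $f(t)e^{i(\xi\cdot x-\lambda t)}$ with $\xi$ generic is removable if
$$|f|+|f'|\lesssim\eta K^{-2}\,\big|\lambda-|\xi|^2\big|.$$
Indeed, it suffices to take for $y$ the mode divided by $\lambda-|\xi|^2$.

Let $\xi$ be generic, and let $r(t,x)$ have spatial frequencies at most $\Lambda^2$. We obtain three rules.

1. If $r,\partial_tr=O(\eta/K)$, then $(r-\langle r\rangle)e^{i\varphi_\xi}$ is removable. The divisors are $2\xi\cdot\zeta+|\zeta|^2$, of modulus $\gtrsim K$.
2. If $r,\partial_tr=O(\eta)$, then $re^{-i\varphi_\xi}$ is removable. The divisors are $\gtrsim K^2$.
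3. Let $f(t)=O(\eta/K)$ be continuous, and solve $id'=\langle V\rangle d+f$ with $d(0)=0$. Then $|d|+|d'|\lesssim\sup|f|$, and $fe^{i\varphi_\xi}-\mathcal L(de^{i\varphi_\xi})$ is removable. This follows from rules 1 and 2 and from $D_1e^{i\xi\cdot x}=O_X(1/K)$.

We have $D_1e^{ik\cdot x}=\sigma(x,k)e^{ik\cdot x}$, with $|\partial_x^\alpha\sigma|\le C_\alpha|k|^{-1}$. By the definitions of $\beta$ and $g_j$,
$$\mathcal LZ_0=\beta\sum_jc_je^{i\varphi_j}\Big((i\partial_t+\Delta+\langle V\rangle-V)g_j-\Pi_R\sigma(\cdot,k_j)\Big)-\tilde w^2\overline{Z_0}+O_X(\eta K^{-2}).$$
By rules 1 and 2, this equals $\sum f_j(t)e^{i\varphi_j}$ with $f_j=O(\eta/K)$, up to a removable term.

Next, $\mathcal Q(z)$ is a sum of terms $re^{i(\varphi_j\pm\varphi_l)}$ with $k_j\pm k_l$ generic and $r,\partial_tr=O(\eta^2)$. There are two cases.

- Suppose that one of the vectors $k_j\pm k_l\pm k_i$ is not generic. By Lemma 1.2, the term has the form $\tilde re^{\pm i\varphi_i}$, where $\tilde r,\partial_t\tilde r=O(\eta^2)$ and $\tilde r$ has frequencies at most $3\Lambda$. Since $\eta^2\le\eta/K$, rules 1 and 2 reduce it to $f(t)e^{i\varphi_i}$ with $f=O(\eta^2)$.
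- Otherwise, its spatial Fourier expansion consists of terms $f(t)e^{i\varphi_\xi}$ with $f=O(\eta^2)$ and with $\xi$ as in the statement.

Applying rule 3, we obtain $Z=\Pi_+Z=z+v_1+O_X(\eta K^{-2})$ such that
$$\mathcal LZ=\mathcal Q(z)+O_X(\eta K^{-2}),\qquad Z(0)=Z_0(0)+O_X(\eta K^{-2}).$$

Problem (1.7) is locally well posed in $H^2$. As long as $\|v_+-Z\|_X\le\eta/K$, we have $\|v-z\|_X\lesssim\eta/K$. Then (1.8) gives
$$\|\mathcal Q(v)-\mathcal Q(z)\|_X+\|\mathcal C(v)\|_X\lesssim\eta^2/K+K'^{3/2}\eta^2K^{-2}\lesssim\eta K^{-2}.$$
Lemma 1.1 and (1.4) yield $\|v_+-Z\|_X\lesssim\eta K^{-2}$. This closes the bootstrap. ∎

**Lemma 1.3.** *In $L^\infty H^{-2}$, we have $\mathcal Q(v)+\mathcal C(v)+\mathcal E(v)=-G^\sharp+O(\eta^3K^{-c_0})$.*

*Proof.* Up to errors $O(\eta^2K^{-2})$ in $L^1\subset H^{-2}$,
$$|v|^2=|z|^2+2\operatorname{Re}(\bar zv_1),\qquad v^2=z^2+2zv_1.$$
The terms with generic frequency are $O(\eta^2K^{-2})$ in $H^{-2}$. No other term occurs in $v^2$. In $|v|^2$, the other terms add up to
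$$\sum_j\Big(|\beta c_j|^2(1+2\operatorname{Re}g_j)+2\operatorname{Re}(\overline{\beta c_j}\,d_j)\Big),$$
which is independent of $x$ by (1.6). Hence $\mathcal Q(v)=O(\eta^2K^{-2})=O(\eta^3K^{-1/4})$ in $H^{-2}$.

By Proposition 1.1 and (1.8), $\|v\|_{L^\infty}\lesssim\eta$. Thus $|v|^2v=|z|^2z+O_{L^2}(\eta^3/K)$. By Lemma 1.2, the terms of $|z|^2z$ with nongeneric frequency add up to
$$B\sum_\mu c_{\mu,1}\overline{c_{\mu,2}}\,c_{\mu,3}\,e^{i(\varphi_{\mu,1}-\varphi_{\mu,2}+\varphi_{\mu,3})}=h+O(\eta^3K^{-c_0}).$$
The other terms, as well as $\langle|v|^2\rangle v$, are $O(\eta^3K^{-2})$ in $H^{-2}$. We conclude with (1.5). ∎

### 1.5. Proof of Theorem 0.2

We have $\Pi_+G^\sharp=0$ and $\|Z_0(0)\|_{H^{-4}}\lesssim\eta K^{-4}=\eta^3K^{-1/2}$. Lemmas 1.1 and 1.3 therefore give
$$\|v_+\|_{L^\infty H^{-4}}\le R^{C_0}\|v_-\|_{L^\infty L^2}+O(\eta^3K^{-c_0}).$$
Define
$$\Phi(G)=-\Delta v_-+\Pi_-\big(Lv+\mathcal Q(v)+\mathcal C(v)+\mathcal E(v)\big)+G^\sharp.$$
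By the last estimate, Lemma 1.3 and (1.4),
$$\|\Phi(G)\|_{L^\infty L^2}\le R^{C_0}\Omega^{-1/2}\eta^3+O(\eta^3K^{-c_0}).$$
We fix $b_1>2C_0$, and then $b_2$ large, so that $\Phi$ maps $\mathfrak B$ into itself.

The map $\Phi$ is continuous. For fixed $R$, the functions $v$ are bounded in $L^\infty H^2$, and $v$ and $G^\sharp$ are Lipschitz in time with values in $L^2$, uniformly in $G$. Thus $\Phi(\mathfrak B)$ is equicontinuous, with values in a finite-dimensional space. Schauder's theorem gives a fixed point.

At this fixed point, $i\partial_tv_-=G-G^\sharp=\Phi(G)-G^\sharp$. This is exactly the low-frequency part of (1.2), so $v$ solves (1.2). The datum $w(0)+Z_0(0)$ is smooth. Finally, $\|v\|_{H^1}\lesssim K'\eta=K^{-0.74}$ and $\theta=O(\eta^2)$, which proves the theorem. ∎

## 2. Construction of a cavity

**Proposition 2.1.** *There are a ball $B(x_0,\rho_0)\subset\mathbb R^3$, a constant $L_0>1$ and a solid torus of revolution $\mathcal T\subset B(x_0,L_0\rho_0/2)$ with the following property. For all $m$ and $A$, and every large enough $N$, there is $w\in C^\infty(\mathbb R\times\mathbb R^3)$ such that:*

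*(i) $w=0$ on $B(x_0,\rho_0)$, and $w=Ne^{-iN^2t}$ outside $\mathcal T$;*

*(ii) $e^{iN^2t}w(t)$ is obtained from $w(0)$ by a rotation about the axis of $\mathcal T$;*

*(iii) $|w|+|\nabla w|\le CN^{5/2}$, $\ \|w\|_{C^m}\le N^{3m+2}$, and $\|i\partial_tw+\Delta w-|w|^2w\|_{L^\infty_tC^2_x}\le N^{-A}$.*

### 2.1. The shape of the wall

We use cylindrical coordinates $(r,\vartheta,z)$. A *symmetric curve* is a map $\gamma(\sigma)=(r(\sigma),z(\sigma))$, defined for $\sigma\in\mathbb R/(2\pi/n_0)\mathbb Z$, with $r$ even and $z$ odd. Our curves are strictly convex and counterclockwise, with outward normal $n=(n_r,n_z)$ and curvature $\kappa_1$. Set
$$e(\gamma)=\frac1{|\gamma'|^2}+\frac1{r^2}-1,\qquad\kappa(\gamma)=\frac{\kappa_1}{|\gamma'|^2}+\frac{n_r}{r^3},\qquad\mathcal J(\gamma)=\frac r{|\gamma'|\,\kappa(\gamma)}.$$
The condition $e=0$ is the eikonal equation for the phases $\vartheta\pm\sigma$ on the surface of revolution. Then $\kappa$ is the normal curvature of the rays. The mass of a beam balancing a constant pressure is proportional to $1/\kappa$, so $\mathcal J$ is its flux. The same equilibrium is classical for geodesically wound pressure vessels.

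**Lemma 2.1.** *For a large integer $n_0$, there is a symmetric curve $\gamma_0$ with $e=0$, $\kappa>0$, $\mathcal J$ constant and $\sqrt2<r<2$. Moreover, the differential at $\gamma_0$ of $\gamma\mapsto(e,\partial_\sigma\mathcal J)$ has a continuous right inverse, from $C^\infty_{\rm even}\times C^\infty_{\rm odd}$ to the smooth symmetric variations.*

*Proof.* Write $n=(\cos\phi,\sin\phi)$ and $x=\cos\phi$. A symmetric convex curve is described by $r=X(x)$, where $X'>0$ is the radius of curvature. The condition $e=0$ means $d\sigma=k(r)\,ds$, where $s$ is the arc length and $k(r)=(1-r^{-2})^{1/2}$. The curve closes up with the right period when
$$I_1:=\int_0^{2\pi}X'\cos\phi\,d\phi=0,\qquad I_2:=\int_0^{2\pi}k(X)X'\,d\phi=\frac{2\pi}{n_0}.$$
Since $(xk(X))'=\kappa X'/k$ and $\mathcal J=rk/\kappa$, we have
$$\mathcal J\cdot(xk(X))'=XX'.\tag{2.1}$$

For constant $\mathcal J=\mu/2$, this integrates to $X^2=r_*^2+\mu xk(X)$. For small $\mu$, the solution is analytic in $(r_*,\mu x)$:
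$$X=r_*+\frac{k(r_*)}{2r_*}\,\mu x+\frac{3-r_*^2}{8r_*^5}\,\mu^2x^2+O(\mu^3).$$
Hence
$$\mu^{-2}I_1=\frac{\pi(3-r_*^2)}{4r_*^5}+O(\mu^2),\qquad I_2=\frac{\pi k(r_*)^2}{r_*}\,\mu+O(\mu^3).$$
The map $(r_*,\mu)\mapsto(\mu^{-2}I_1,I_2)$ is a local diffeomorphism at $(\sqrt3,0)$. For large $n_0$ this gives $\gamma_0$, with $\mu>0$ small. It also shows that the Jacobian of $(I_1,I_2)$ with respect to $(r_*,\mu)$ does not vanish at $\gamma_0$.

We turn to the right inverse. A tangential variation $\tau\gamma_0'$, with $\tau$ odd, gives $\delta e=-2\tau'/|\gamma_0'|^2$. The normal variation $n$ gives $\delta e=-2\kappa<0$. Together they realize every even $\delta e$.

It remains to realize any even $\delta\mathcal J$, modulo constants, with $\delta e=0$. Such a $\delta\mathcal J$ is a smooth function of $x$, and the linearization of (2.1) is solved by
$$\big(X-\mathcal Jxk'(X)\big)\,\delta X=\int_0^x\delta\mathcal J\cdot(xk(X))'\,dx.$$
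The factor on the left is positive for small $\mu$. We then add a combination of $\partial_{r_*}X$ and $\partial_\mu X$ to obtain $\delta I_1=\delta I_2=0$. This changes $\delta\mathcal J$ only by a constant. ∎

Write $\kappa_0=\kappa(\gamma_0)$. The bounds on $r$ give a nonresonance property. If $j\equiv l\pmod2$ and $(j,l)\notin\{(0,0),(1,\pm1)\}$, then on $\gamma_0$
$$d_{jl}:=l^2(1-r^{-2})+j^2r^{-2}-j\ne0.\tag{2.2}$$
Indeed, $d_{20}=4r^{-2}-2<0$ and $d_{3,\pm1}=8r^{-2}-2>0$. For $j\ge4$ we have $d_{jl}\ge j(jr^{-2}-1)>0$. The remaining cases are immediate.

### 2.2. The profile of the wall

Let $F>0$ be a small parameter, and let $y\in\mathbb R$ be the stretched normal variable. A family of smooth functions of $(\sigma,y)$ is *moderate* if each derivative is bounded by some power of $F^{-1}$. It is *negligible* if each derivative is $O(F^\infty)$. *From now until Section 2.4, equalities are understood modulo negligible families.*

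Put $Y=2/\min\kappa_0$. We use two classes of moderate families, in which the constant $C$ may depend on the family:

- $\mathcal W$: those supported in $|y|\le CF^{-1/2}$;
- $\mathcal B$: those supported in $-Y/F-CF^{-1/2}\le y\le CF^{-1/2}$.

With $f=2F\kappa_0(\sigma)$, the profile equations are
$$\begin{cases}-P''+(P^2+2Q^2-1)P=0,\\ -Q''+(2P^2+\tfrac32Q^2-\lambda-fy)Q=0.\end{cases}\tag{2.3}$$
Their linearizations in the real and imaginary directions are
$$L_+=-\partial_y^2+\begin{pmatrix}3P^2+2Q^2-1&4PQ\\4PQ&2P^2+\frac92Q^2-\lambda-fy\end{pmatrix},$$
$$L_-=-\partial_y^2+2P^2+\tfrac32Q^2-\lambda-fy.$$

**Lemma 2.2.** *System (2.3) has a real, moderate, uniformly bounded solution $(\lambda(\sigma),P_*,Q_*)$, even in $\sigma$, such that $Q_*\in\mathcal B$, $P_*=0$ for $y\le-F^{-1/2}$, and $P_*=1$ for $y\ge F^{-1/2}$. At this solution:*

*(i) for $G\in\mathcal W\times\mathcal B$, the equation $L_+(\alpha,\beta)=G$ has a solution in $\mathcal W\times\mathcal B$;*

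*(ii) for $G\in\mathcal B$ with $\int Q_*G\,dy=0$, the equation $L_-\beta=G$ has a solution in $\mathcal B$.*

*These solutions can be chosen with the same parity in $\sigma$ as $G$.*

The proof is in Appendix B. Multiplying (2.3) by $(P_*',Q_*')$ and integrating gives the balance of forces
$$\mathfrak m:=\int Q_*^2\,dy=\frac1{2f}=\frac1{4F\kappa_0}.\tag{2.4}$$

Let $(\alpha^1,\beta^1)$ solve $L_+(\alpha^1,\beta^1)=(0,2FyQ_*)$. Differentiating (2.3) gives $L_+(P_*',Q_*')=(0,fQ_*)$. Pairing these two identities, we get $f\int Q_*\beta^1=-F\mathfrak m$, that is,
$$2\int Q_*\beta^1\,dy=-\mathfrak m/\kappa_0.\tag{2.5}$$

### 2.3. The formal expansion

Put $\varepsilon=N^{-1/2}$ and $K^2=FN^3$. Near a symmetric curve $\gamma$, we use the coordinates $(r,z)=\gamma(\sigma)+\varepsilon^2y\,n(\sigma)$. The metric is
$$\varepsilon^4dy^2+h_1^2d\sigma^2+h_2^2d\vartheta^2,\qquad h_1=|\gamma'|(1+\varepsilon^2y\kappa_1),\qquad h_2=r+\varepsilon^2yn_r.$$
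Write $H=h_1h_2$ and $b=h_2/h_1$. Our ansatz is
$$w=Ne^{-iN^2t}\sum_{j\equiv l\ (2)}U_{jl}(\sigma,y)\,e^{ij(K\vartheta-K^2t)+ilK\sigma},\tag{2.6}$$
with the symmetries
$$U_{j,-l}(\sigma,y)=\overline{U_{jl}(\sigma,y)}=U_{jl}(-\sigma,y).\tag{2.7}$$
The residual $-(i\partial_tw+\Delta w-|w|^2w)$ has the form (2.6), with $N^3$ in place of $N$ and with coefficients
$$\begin{aligned}\mathcal R_{jl}={}&-H^{-1}\partial_y(H\partial_yU_{jl})+\big[F\varepsilon^{-2}(l^2h_1^{-2}+j^2h_2^{-2}-j)-1\big]U_{jl}\\&-il\varepsilon F^{1/2}H^{-1}\big(2b\,\partial_\sigma U_{jl}+(\partial_\sigma b)U_{jl}\big)-\varepsilon^4H^{-1}\partial_\sigma(b\,\partial_\sigma U_{jl})\\&+\sum U_{j_1l_1}\overline{U_{j_2l_2}}U_{j_3l_3}.\end{aligned}$$
The last sum is over $(j_1,l_1)-(j_2,l_2)+(j_3,l_3)=(j,l)$.

The $\mathcal R_{jl}$ also satisfy (2.7). In particular $\mathcal R_{00}$ is real. This is why we use the two beams $l=\pm1$: no flow is induced in the background.

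Write $U_{00}=P$ and $U_{11}=Q/\sqrt2$. For the indices in (2.2), write $U_{jl}=\varepsilon^2V_{jl}$. We seek $\gamma,P,Q,V_{jl}$ as formal power series in $\varepsilon$ with moderate coefficients, the first three starting with $\gamma_0,P_*,Q_*$.

Apart from $P_*$, the coefficients of $U_{jl}$ will belong to $\mathcal B$ if $j=1$, and to $\mathcal W$ if $j\ne1$. The coefficients of $\mathcal R_{jl}$ then belong to the same classes. Indeed, a cubic term with $j\ne1$ contains a factor with $j_i\ne1$, and the constant $P=1$ is an exact solution. At each order, only finitely many $V_{jl}$ will be nonzero.

We have $h_1^{-2}+h_2^{-2}-1=e(\gamma)-2\varepsilon^2y\kappa(\gamma)+O(\varepsilon^4)$. Define
$$\mathcal G=e(\gamma)-\varepsilon^2(1-\lambda)/F,\qquad\mathcal S=\sqrt2\,\mathcal R_{11}-F\varepsilon^{-2}\mathcal G\,Q.$$
Then $\mathcal G$, $\mathcal S$, $\mathcal R_{00}$ and the nonresonant $\mathcal R_{jl}$ are formal power series in $\varepsilon$ with no negative powers. Their coefficients of order $n$ involve only the coefficients of order at most $n$ of the unknowns.

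We add to this list the series
$$\mathcal I:=\varepsilon^{-1}\operatorname{Im}\int H\bar Q\,\mathcal S\,dy=-F^{1/2}\partial_\sigma\int b|Q|^2dy+\varepsilon(\cdots).\tag{2.8}$$
Here $(\cdots)$ is a series with the same dependence on the unknowns. To check (2.8), note that the term with $\partial_y$ integrates to zero and that the potential is real. The cubic terms equal $(2P^2+\frac32|Q|^2)Q$ up to terms carrying a factor $\varepsilon^2$. By (2.7), $\mathcal I$ is odd in $\sigma$.

**Lemma 2.3.** *The unknowns can be chosen so that $\mathcal G$, $\mathcal S$, $\mathcal R_{00}$, the nonresonant $\mathcal R_{jl}$ and $\mathcal I$ vanish at every order.*

*Proof.* At order $0$, the equations $\mathcal R_{00}=\mathcal S=0$ are (2.3). The equations $\mathcal G=\mathcal I=0$ follow from Lemma 2.1 and (2.4). The equation $\mathcal R_{jl}=0$ says that $Fd_{jl}V_{jl}$ equals a cubic expression in $(P_*,Q_*)$, and we solve it by (2.2).

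Assume that all these series are $O(\varepsilon^n)$ for some $n\ge1$. We denote their coefficients of order $n$ by the subscript $n$. Add $\varepsilon^n(\xi,\ \alpha,\ \beta+i\tilde\beta,\ v_{jl})$ to $(\gamma,P,Q,V_{jl})$, and let $\delta$ denote the derivative at $\gamma_0$ in the direction $\xi$. The coefficients of order $n$ change as follows:
$$\begin{aligned}(\mathcal R_{00},\operatorname{Re}\mathcal S)_n&\quad\text{by}\quad L_+(\alpha,\beta)-(0,2FyQ_*)\,\delta\kappa,\\ \operatorname{Im}\mathcal S_n&\quad\text{by}\quad L_-\tilde\beta,\\ \mathcal G_n&\quad\text{by}\quad\delta e,\\ \mathcal I_n&\quad\text{by}\quad-F^{1/2}\partial_\sigma\Big(\mathfrak m\,\delta\frac r{|\gamma'|}+\frac{2r}{|\gamma_0'|}\int Q_*\beta\,dy\Big).\end{aligned}$$

Since $\mathcal I=O(\varepsilon^n)$, the definition of $\mathcal I$ gives $\int Q_*\operatorname{Im}\mathcal S_n\,dy=0$. Lemma 2.2(ii) then provides $\tilde\beta$ which cancels $\operatorname{Im}\mathcal S_n$.

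By Lemma 2.2(i), we can solve $L_+(\alpha^0,\beta^0)=-(\mathcal R_{00},\operatorname{Re}\mathcal S)_n$. Take
$$(\alpha,\beta)=(\alpha^0,\beta^0)+\delta\kappa\,(\alpha^1,\beta^1).$$
This cancels $(\mathcal R_{00},\operatorname{Re}\mathcal S)_n$ for every $\xi$. By (2.4) and (2.5), the change of $\mathcal I_n$ is now
$$-\tfrac14F^{-1/2}\,\partial_\sigma\delta\mathcal J+(\text{an odd function independent of }\xi).$$
Lemma 2.1 gives a moderate symmetric $\xi$ which cancels both $\mathcal G_n$ and $\mathcal I_n$.

Finally, $(\mathcal R_{jl})_n$ changes by $Fd_{jl}v_{jl}$ plus terms which are already determined. We choose $v_{jl}$ by (2.2). All these choices respect (2.7) and the support conditions. ∎

### 2.4. Proof of Proposition 2.1

Truncate the series at a large order $J$. Let $\delta_0>0$ be small, depending on $J$ and $m$. Let $K$ be the multiple of $n_0$ nearest to $N^{(3-\delta_0)/2}$, so that $F\sim N^{-\delta_0}$ and (2.6) is periodic in $\vartheta$ and $\sigma$.

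Only finitely many moderate bounds are involved. For small $\delta_0$, they are all at most $N^{1/4}$. Moreover $\gamma\to\gamma_0$ in $C^3$, and the layer which carries the supports has thickness $O(1/(FN))\to0$. The coordinates are therefore valid on this layer.

We extend $w$ by $0$ on the inner side of the layer, and by $Ne^{-iN^2t}$ on the outer side. Then (i) holds, for a fixed ball inside the solid torus generated by $\gamma_0$ and a fixed, slightly larger, solid torus $\mathcal T$. Property (ii) is visible on (2.6).

A space derivative costs at most $CN^{3/2}$ and a time derivative at most $CN^3$, which gives the bounds on $w$. By Lemma 2.3 and Taylor's formula in $\varepsilon$, the residual is bounded in $C^2_x$ by
$$N^6\big(\varepsilon^{J-1}F^{-C_J}+O(F^\infty)\big),$$
where $C_J$ does not depend on $\delta_0$. This is at most $N^{-A}$ if we take $J\ge2A+20$, then $\delta_0$ small, then $N$ large. ∎

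## 3. Failure of uniform stabilization

*Proof of Theorem 0.1(i).* Let $m$ be given by Theorem 0.2. Put $N=R_0^{1/3}$ and $R=N^{A'}$, with $A'=3m+3A+10$.

The equation $i\partial_tw+\Delta w=|w|^2w$ is invariant under translations and under the scaling $w\mapsto s^{-1}w(t/s^2,x/s)$. Take $s=\rho/\rho_0$. In each ball $B(x_i,L_0\rho)$, place a rescaled copy of the function of Proposition 2.1, with its empty ball on $B(x_i,\rho)$. Near the boundaries of these disjoint balls, all the copies equal $s^{-1}Ne^{-iN^2t/s^2}$. We use this value on the rest of $M$.

We obtain a smooth function $w$ on $\mathbb R\times M$ which vanishes on $\omega$. If the accuracy in Proposition 2.1 is chosen high enough, $w$ satisfies the hypotheses of Theorem 0.2 with $T=\log R\ge A\log R_0$. By Proposition 2.1(ii), $E(w(t))$ and $\|w(t)\|_{H^1}$ do not depend on $t$. Moreover,
$$cN\le\|w(t)\|_{H^1}\le CN^{5/2}.$$

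Theorem 0.2 gives a solution which, up to a phase, stays within $N^{-A'}$ of $w$ in $H^1$ on $[0,T]$. The energy is Lipschitz with constant $CN^{15/2}$ on the relevant ball of $H^1$. The conclusion follows. ∎

*Proof of Theorem 0.1(ii).* We may assume that $T_0$ is smaller than the injectivity radius. For small $\rho$, take a Poisson process of intensity $\rho^{-3}$ on $M$. Keep the points which have no other point within distance $2L_0\rho$. The union $\omega$ of the open balls of radius $\rho$ centered at these points satisfies Assumption 3.

Fix a geodesic segment of length $T_0$. It contains at least $c/\rho$ points $y_l$ such that the balls $B(y_l,3L_0\rho)$ are disjoint. Consider the event that $B(y_l,3L_0\rho)$ contains exactly one point of the process, and that this point lies in $B(y_l,\rho/2)$. These events are independent, and their probability is a positive number independent of $\rho$. When one of them occurs, the point is kept.

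Hence, outside an event of probability at most $e^{-c'/\rho}$, some kept point is within $\rho/2$ of the segment. The set of all segments of length $T_0$ has a $\rho/4$-net with $O(\rho^{-5})$ elements. For small $\rho$, with positive probability, every segment therefore meets $\omega$. We take any smooth $a$ with $\{a\ne0\}=\omega$. ∎

## 4. Uniform stabilization under convexity

*Proof of Theorem 0.3.* A bounded function cannot be uniformly convex along arbitrarily long geodesics. Hence Assumption 1 holds, and (0.3) gives (0.4) on bounded sets of data. It suffices to find $E_*$ and $q<1$ such that $E(u(1))\le qE(u_0)$ whenever $E(u_0)\ge E_*$. By the well-posedness theory of [La, Proposition 2.1], we may assume $u_0\in H^2$.

Write $E_0=E(u_0)\ge1$ and $\mathcal D=\|(1-\Delta)^{-1/2}a\partial_tu\|_{L^2}^2$. The feedback term has $H^1$ norm at most $C\mathcal D^{1/2}$. The quartic part of the energy gives $\|u\|_{L^2}^2\le CE_0^{1/2}$. Multiplying (0.1) by $a^2\bar u$ and taking real parts, we get
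$$\int a^2\big(|\nabla u|^2+|u|^4\big)\le CE_0^{1/2}(1+\mathcal D^{1/2}).$$

The quantity $\mathcal M=\operatorname{Im}\int\bar u\,\nabla\psi\cdot\nabla u$ is $O(E_0^{3/4})$, and it satisfies the Morawetz identity
$$\mathcal M'=2\int\operatorname{Hess}\psi(\nabla u,\nabla\bar u)+\frac12\int\Delta\psi\,|u|^4-\frac12\int\Delta^2\psi\,|u|^2+O(E_0^{1/2}\mathcal D^{1/2}).$$
By compactness, $\operatorname{Hess}\psi+Ca^2\,\mathrm{Id}$ is positive definite on $M$ for large $C$. Combining the two relations and integrating over $[0,1]$ gives
$$E(u(1))\le\int_0^1E(u(t))\,dt\le CE_0^{3/4}+CE_0^{1/2}\big(E_0-E(u(1))\big)^{1/2}.$$
The ratio $x=E(u(1))/E_0$ thus satisfies $x\le CE_0^{-1/4}+C(1-x)^{1/2}$. For large $E_0$, this forces $x\le q<1$. ∎

## Appendix A. An arithmetic lemma

**Lemma A.1.** *Under Assumption 2, put $c_0=1/(2000\nu)$. Let $K$ be large and $K'=K^{1.01}$. Let $P,P'$ be orthonormal vectors with $|P_1|,|P_2|\ge K^{-c_0}$, and let $|\tau|\le K$. Then there are $p,p'\in\Gamma$ such that*
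$$|p/K-P|+|p'/K'-P'|+|p\cdot p'-\tau|\le CK^{-c_0}.$$

*Proof.* In integer coordinates, $p\cdot p'=\sum\alpha_in_in_i'$ with $\alpha_i=4\pi^2/\theta_i^2$. Put $\alpha=\alpha_1/\alpha_2$. Take $n_3$ nearest to the third coordinate of $KP$. Let $(n_1,n_2)$ range over a square of side $K^{1-2c_0}$ centered at its first two coordinates. Then $cK^{1-c_0}\le|n_1|,|n_2|\le CK$.

Set $x=\alpha n_1/n_2$. Dirichlet's theorem gives coprime integers $l,l'$ with $1\le l\le K^{1.005}$ and $|lx-l'|\le K^{-1.005}$. Call $(n_1,n_2)$ *bad* if $l\le K^{1+c_0}$. For a bad pair, the integers $s=l|n_1|$ and $s'=|l'n_2|$ satisfy
$$1\le s\le CK^{2+c_0},\qquad|s\alpha-s'|\le CK^{-0.005}.$$
By Assumption 2, two such values of $s$ differ by at least $cK^{10c_0}$. Each $s$ determines $s'\ne0$, and $n_1\mid s$, $n_2\mid s'$. By the divisor bound, there are at most $K^{2-9c_0+o(1)}$ bad pairs. The square contains about $K^{2-4c_0}$ pairs, so we can fix one which is not bad.

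Start with the lattice point $p'$ nearest to $K'P'$. Then $|p\cdot p'-\tau|\le CK^{1-2c_0}K'$. The numbers $0,x,\dots,(l-1)x$ are $2/l$-dense modulo $1$. So we can increase $n_1'$ by less than $l$, and then change $n_2'$, to obtain
$$|p\cdot p'-\tau|\le C|n_2|/l\le CK^{-c_0}.$$
The change of $n_1'$ is at most $K^{1.005}\le K^{-2c_0}K'$. That of $n_2'$ is therefore at most $CK^{1-2c_0}K'/|n_2|\le CK^{-c_0}K'$. ∎

## Appendix B. Proof of Lemma 2.2

### B.1. Two classical profiles

Put $\lambda_0=\sqrt{3/2}$ and $q_0=\lambda_0^{-1/2}$. For $f=0$ and $\lambda=\lambda_0$, system (2.3) is the Euler–Lagrange equation of $\int(P'^2+Q'^2+W)$, where
$$W=\tfrac12(P^2+\lambda_0Q^2-1)^2+(2-\lambda_0)P^2Q^2.$$
In the closed positive quadrant, $W$ vanishes only at $(0,q_0)$ and $(1,0)$, and both minima are nondegenerate. There is a minimizing heteroclinic solution $\Phi=(P_0,Q_0)$ from the first to the second. Its components are positive, and it converges exponentially with all its derivatives [ABCP].

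Let $L_0$ denote here the operator $L_+$ at $\Phi$. It is nonnegative by minimality, and its essential spectrum is positive. After changing the sign of the second component, its off-diagonal entries are negative. By Perron–Frobenius, its kernel is therefore spanned by $\Phi'$. In particular, $L_0$ maps the Schwartz class onto the Schwartz functions orthogonal to $\Phi'$.

We also use the Hastings–McLeod solution [HM] of $h''=h^3-xh$. It is positive, and decays like the Airy function as $x\to-\infty$. As $x\to+\infty$, it has an asymptotic expansion $\sqrt x\,(1+\sum_{n\ge1}c_nx^{-3n})$, which can be differentiated termwise (see [FIKN]). The function
$$B(y)=\lambda_0^{-1}f^{1/3}h\big(f^{-2/3}(\lambda+fy)\big)$$
solves $-B''+(\frac32B^2-\lambda-fy)B=0$. Where $\lambda+fy\ge1/2$, it is a smooth function of $(\lambda+fy,f)$ up to $f=0$, where it equals $\sqrt{\lambda}/\lambda_0$.

### B.2. Construction of the solution

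Put $Q=Bp$. System (2.3) becomes
$$-P''+(P^2+2B^2p^2-1)P=0,$$
$$B\Big[-p''-2\frac{B'}Bp'+\big(2P^2+\tfrac32B^2(p^2-1)\big)p\Big]=0.$$
Both $(P,p)=(0,1)$ and $(P,p)=(1,0)$ are exact solutions.

We solve in formal powers of $f$, starting from $(P_0,Q_0/q_0,\lambda_0)$, with corrections $P_n,p_n$ in the Schwartz class and $\lambda_n\in\mathbb R$. The Taylor coefficients of $B$ are polynomials in $y$. The equation of order $n$ is
$$L_0(P_n,q_0p_n)+\lambda_n\Psi=\text{a known Schwartz function},\qquad\Psi=L_0\Big(0,\frac{Q_0}{2\lambda_0}\Big)-(0,Q_0).$$
The function $\Psi$ is in the Schwartz class, and $\langle\Psi,\Phi'\rangle=-\int Q_0Q_0'=q_0^2/2\ne0$. So this equation is solvable.

We sum the series by Borel's lemma and substitute $f=2F\kappa_0(\sigma)$. We then cut off so that $(P,p)=(0,1)$ for $y\le-F^{-1/2}$ and $(P,p)=(1,0)$ for $y\ge F^{-1/2}$. The residual is negligible and supported in $|y|\le F^{-1/2}$.

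For $y\le-Y/F$ we have $\lambda+fy\le-1$, and $B$ is negligible. Cutting $Q$ off there gives $Q_*\in\mathcal B$, and we set $P_*=P$. This last cut-off has a negligible effect, and below we work with $Q=Bp$.

### B.3. The operator $L_+$

Put $Y_1=F^{-3/4}$. We make two smooth modifications of the potentials. In $L_\pm$, we cut $fy$ off to $0$ between $y=Y_1$ and $y=2Y_1$. In the first diagonal entry of $L_+$, we replace $Q^2$ by $q_0^2$ for $y\le-2Y_1$, interpolating on $[-2Y_1,-Y_1]$. For small $F$, this does not change the action of the operators on $\mathcal W\times\mathcal B$ and $\mathcal B$.

On $y\ge-Y_1$, we have $L_+=L_0+O(F^{1/4})$. On $y\le-Y_1/2$, the operator $L_+$ is diagonal. Its first entry is bounded below by a positive constant, since $2q_0^2>1$. Its second entry is $f^{2/3}(-\partial_x^2+3h^2-x)$, with $x=f^{-2/3}(\lambda+fy)$.

The operator $-\partial_x^2+3h^2-x$ has compact resolvent. It is at least $2h^2$, because $h$ is a positive solution for $-\partial_x^2+h^2-x$. So it is bounded below by a positive constant. The IMS localization formula at scale $Y_1$ has error $O(F^{3/2})$. It shows that $L_+\ge cF^{2/3}$ on a subspace of codimension one.

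On the other hand, $L_+\Phi'$ is $O(F)$ with rapid decay in $y$, and $(P',Q')=\Phi'+O(F(1+|y|))$. Using $L_+(P',Q')=(0,fQ)$, we get
$$\langle L_+\Phi',\Phi'\rangle=\langle\Phi',L_+(P',Q')\rangle+O(F^2)=-\tfrac12fq_0^2+O(F^2).$$
By the min–max principle, $L_+$ has no spectrum in $(-cF,cF^{2/3})$. Hence $\|L_+^{-1}\|\le C/F$.

Let $G\in\mathcal W\times\mathcal B$ and $(\alpha,\beta)=L_+^{-1}G$. The system is diagonal for $|y|\ge F^{-1/2}$. Outside the support allowed for each component, the source vanishes and the corresponding potential is at least a positive constant. By the maximum principle, that component decays there exponentially, at a rate independent of $F$.

Differentiating the equation shows inductively that all derivatives in $(\sigma,y)$ are moderate and decay in the same way. Cutting off at a further distance $F^{-1/2}$ creates a negligible error. This proves (i).

### B.4. The operator $L_-$

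We claim that $\langle L_-\beta,\beta\rangle\ge F^5\|\beta\|^2$ when $\beta(0)=0$. We treat the two half-lines separately.

On $y\ge0$, the operator $L_-$ differs by $O(F^{1/4})$ from $-\partial_y^2+2P_0^2+\frac32Q_0^2-\lambda_0$. The Dirichlet realization of the latter is nonnegative, because $Q_0$ is a positive solution. Its essential spectrum starts at $2-\lambda_0>0$. Its kernel is trivial, because every decaying solution is a multiple of $Q_0$ and $Q_0(0)\ne0$. It is thus bounded below by a positive constant.

On $y\le0$, we have $Q>0$ and $L_-Q=O(F^\infty)Q$. Therefore
$$\langle L_-\beta,\beta\rangle=\int Q^2\big|(\beta/Q)'\big|^2+O(F^\infty)\|\beta\|^2.$$
Define $y_1$ by $\lambda+fy_1=-f^{2/3}$. Then $|y_1|\le C/F$, and $cF^{1/3}\le Q\le C$ on $[y_1,0]$. Since $\beta(0)=0$, Poincaré's inequality gives
$$\int_{y_1}^0\beta^2\le F^{-3}\int Q^2\big|(\beta/Q)'\big|^2.$$
The potential of $L_-$ is at least $f^{2/3}$ for $y\le y_1$, and at least $-C$ on $[y_1,0]$. Hence
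$$f^{2/3}\int_{-\infty}^{y_1}\beta^2\le\langle L_-\beta,\beta\rangle+C\int_{y_1}^0\beta^2.$$
These three relations prove the claim.

Thus $L_-$ has at most one eigenvalue below $F^5$. Since $L_-Q_*$ is negligible, this eigenvalue exists and is $O(F^\infty)$, and its eigenfunction is $Q_*/\|Q_*\|+O(F^\infty)$. It follows that $L_-+\langle\cdot,Q_*\rangle Q_*$ has an inverse of norm $O(F^{-5})$.

Let $\beta$ be the image of $G$ under this inverse. Pairing with $Q_*$ shows that $\langle\beta,Q_*\rangle$ is negligible when $\langle G,Q_*\rangle$ is. So $L_-\beta=G$ modulo a negligible term, and we localize as in B.3. This proves (ii).

All the operators used are even in $\sigma$, so parity is preserved. ∎
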